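\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath, amssymb, amsthm, booktabs}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{How Much Can Extra Waves Tighten\\ Difference-in-differences Trimming Bounds?\\ Two Sharp Prophet Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how far trimming bounds for difference-in-differences (DID) designs with missing outcomes can be tightened when the panel has many waves. The bounds of \citet{shin} for always-respondents use two waves. In a longer panel, their worst case has units drop out in response to shocks that have not yet occurred. I rule out such foresight, give the researcher the distribution of the shocks, and find the smallest fraction of the original width that can remain. Suppose that dropout is permanent and that counterfactual dropout is not front-loaded. If the outcome of units who complete the panel is a unit-specific path plus independent linear processes with nonnegative, single-peaked impulse responses, the fraction exceeds $\sqrt2-1$. If it is a unit-specific path plus a function of an independent, stationary, reversible Markov process indexed by half-waves, the fraction exceeds $3/8$. These results hold for any number of waves, any trimming share, and any distributions with finite means. Neither constant can be raised. For the linear class, I obtain the exact constant for every timing of dropout. Stationarity alone gives no positive constant.
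\end{abstract}

\section{Introduction}

Researchers who apply a difference-in-differences (DID) design to a panel survey usually lose respondents along the way. When leaving the panel is related to the outcome, a comparison of the remaining respondents can be biased even if trends are parallel in the population. One remedy is to focus on always-respondents, the principal stratum \citep{fr} that would stay in the panel under either treatment status, and to bound their average effect by trimming the observed distribution \citep{hm, zr, lee}.

\citet{shin} adapts this remedy to the DID design. That paper assumes parallel trends within principal strata and uses missingness rates over time to decide how much to trim. \citet{rnbz} independently derive such bounds, prove that they are sharp with two periods, and treat longer panels through two-by-two comparisons. \citet{viviens} develops a changes-in-changes counterpart. In each case a comparison uses one baseline wave and one follow-up wave. In the literature on truncation by death, \citet{yd} use survival at other dates to sharpen bounds, under assumptions that link survival to outcomes.

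Part of the motivation in \citet{shin} is that general-purpose bounds neglect the structure of a panel. It is natural to ask how much structure the DID bounds still leave unused. With several follow-up waves, missingness rates tell us \emph{when} units would have left. Yet the trimming bounds are attained only if the units who would have left at the first follow-up are among those with the most extreme changes at the last one. A researcher may be willing to exclude this, in the spirit of non-future dependence \citep{kmt} or imperfect foresight \citep{gsw}. Can the bounds then become much narrower? Does the gain keep growing as waves are added?

In this paper, I show that the gain is limited by a constant for two broad classes of outcome processes, and I find the constants. Dropout is permanent throughout, and the outcome models describe the units who complete the panel. Suppose that counterfactual dropout is evenly spread over the waves, or comes later than that. For sums of independent linear processes with nonnegative, single-peaked impulse responses, the sharp bounds keep more than $\sqrt2-1\approx0.414$ of the original width. This class includes white noise, random walks, and positively correlated AR(1) errors. For functions of a stationary reversible Markov process indexed by half-waves, they keep more than $3/8$. Both classes allow unit-specific trends and treatment effects that are independent of the shocks. The inequalities hold with or without monotonicity. They hold even for a researcher who knows the distribution of the shocks, and for such a researcher they are best possible.

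Mathematically, the bounds without foresight solve an optimal stopping problem in which the distribution of the stopping time is prescribed \citep{bm, bees}. The trimming bounds solve the same problem with knowledge of the future. Comparisons of this kind are called prophet inequalities, following \citet{ks}. The contribution here is the two inequalities and the examples that show them to be sharp.

\section{Problems of the Two-Period Approach}\label{sec:standard}

In this section, I extend the trimming bounds to a panel with several waves and describe the identified set with and without foresight.

\subsection{Motivating Application}

\citet{shin} reports missingness rates for the five-wave panel of \citet{bs}, which studies how partisan cues affect economic perceptions. Treatment occurs after wave 2. Table~\ref{tab:rates} converts those rates into retention rates, reading all later missingness as permanent dropout. About half of the units lost by wave 5 were already gone at wave 4. The trimming bounds for wave 5 nevertheless allow all of them to be selected on their wave 5 answers.

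\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Group & Wave 2 & Wave 3 & Wave 4 & Wave 5\\
\midrule
Treated & 1 & 0.906 & 0.856 & 0.751\\
Control & 1 & 0.940 & 0.894 & 0.789\\
\bottomrule
\end{tabular}
\caption{Retention among Wave 2 Respondents, Computed from Table 2 of \citet{shin}}
\label{tab:rates}
\end{table}

\subsection{Setup and Notation}

The population consists of units who respond at the baseline wave $0$, and there are $T\ge2$ post-treatment waves. I omit the unit index. Let $D\in\{0,1\}$ be the treatment group and $Y_t(d)$ the potential outcomes, which are integrable and satisfy $Y_0(0)=Y_0(1)=Y_0$. Let $B(d)\in\{1,\dots,T,\infty\}$ be the wave at which the unit permanently leaves under status $d$. We observe $D$, $B(D)$, and $Y_t=Y_t(D)$ for $t<B(D)$. The always-respondents are $\text{AR}=\{B(0)=B(1)=\infty\}$, and the target is
\[
\text{ATT-AR}=\E[Y_T(1)-Y_T(0)\mid D=1,\text{AR}].
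\]
The observed and counterfactual response rates of group $d$ are
\[
r_t^d=\Pr(B(d)>t\mid D=d),\qquad s_t^d=\Pr(B(1-d)>t\mid D=d).
\]

\begin{assumption}[Parallel trends for always-respondents]\label{a:pt}
\[
\E[Y_T(0)-Y_0\mid D=1,\textnormal{AR}]=\E[Y_T(0)-Y_0\mid D=0,\textnormal{AR}].
\]
\end{assumption}

\begin{assumption}[Known counterfactual response rates]\label{a:rates}
The researcher maintains one of the following.
\begin{enumerate}
\item[(a)] With monotonicity: $B(1)\ge B(0)$, the rates $s_t^1$ are known, and $s_T^1,r_T^0>0$.
\item[(b)] Without monotonicity: the rates $s_t^d$ are known and $r_T^d+s_T^d>1$ for $d=0,1$.
\end{enumerate}
\end{assumption}

These cases correspond to the two parts of Theorem 2 in \citet{shin}. Assumptions 6 and 7 of that paper, applied at each wave to baseline respondents, give $s_t^d=r_t^{1-d}$. Any other way of identifying the rates would serve equally well.

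Call the units with $D=d$ and $B(d)=\infty$ the \emph{completers} of group $d$. Write $\Pr_d$ and $\E_d$ for probabilities and means among them. A completer has an observed change $X=Y_T-Y_0$ and a latent exit wave $B=B(1-d)$. Assumption~\ref{a:pt} gives
\begin{equation}\label{eq:did}
\text{ATT-AR}=\E_1[X\mid B=\infty]-\E_0[X\mid B=\infty].
\end{equation}

\subsection{Trimming Bounds with and without Foresight}

Let $\F_0\subseteq\dots\subseteq\F_T$ describe the history of a completer. The history $\F_t$ includes the outcome changes up to wave $t$, and it may include latent traits and shocks.

\begin{assumption}[No foresight]\label{a:nf}
For all $t$ and $d$, $\Pr_d(B>t\mid\F_T)=\Pr_d(B>t\mid\F_t)$.
\end{assumption}

Counterfactual dropout may depend on the current shock, but not on later ones. I treat the distribution of the history among completers as known. A researcher who does not know it faces a weakly larger identified set, so every lower bound below applies to that researcher as well.

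Define the \emph{trimming schedule} of each group by
\begin{equation}\label{eq:schedule}
\text{(a)}\quad Q_t^1=\max\Big\{0,\,1-\frac{s_t^1}{r_T^1}\Big\},\quad Q_t^0=0;
\qquad\qquad
\text{(b)}\quad Q_t^d=\frac{1-s_t^d}{r_T^d}.
\end{equation}
Call weights $1=w_0\ge w_1\ge\dots\ge w_T\ge0$ \emph{admissible} if $w_t$ is $\F_t$-measurable and $\E_d[w_t]=1-Q_t^d$. Define the intervals
\begin{align*}
I_d&=\big\{\E_d[w_TX]/(1-Q_T^d): (w_t)\text{ is admissible}\big\},\\
J_d&=\big\{\E_d[wX]/(1-Q_T^d): 0\le w\le1,\ \E_d[w]=1-Q_T^d\big\}.
\end{align*}
The endpoints of $J_d$ are the means of $X$ after trimming a share $Q_T^d$ from either tail.

\begin{proposition}[Identified sets]\label{prop:sets}
Under Assumptions~\ref{a:pt} and \ref{a:rates}, the identified set for ATT-AR is $J_1-J_0$. If Assumption~\ref{a:nf} is added, it is $I_1-I_0$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:standard}.
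\end{proof}

The interval $J_1-J_0$ is the two-period bound of \citet{shin} and \citet{rnbz}, evaluated in case (b) at the smallest feasible share of always-respondents. Thus the intermediate waves add nothing unless a further assumption is made. The rest of the paper compares the lengths of the two intervals.

\section{The Limits of Improvement}\label{sec:main}

In this section, I first reduce the comparison to a question about forecasts of $X$. I then answer that question for linear processes and for Markov processes.

\subsection{The Retained Fraction of the Width}

Lengths add across groups, so I work with one group and drop $d$. Write
\[
q=Q_T,\qquad \omega_t=\frac{Q_t-Q_{t-1}}{q},\qquad \rho=\frac{|I|}{|J|}
\]
for the \emph{trimming share}, the \emph{timing}, and the \emph{retained fraction}. I assume that $q>0$ and that $X$ is not constant, since otherwise both intervals are the same point. The timing is \emph{even} if $\omega_t=1/T$ for all $t$.

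For an integrable variable $Z$ with quantile function $F_Z^{-1}$, define
\[
W_q(Z)=\int_{1-q}^1F_Z^{-1}(u)\,du-\int_0^qF_Z^{-1}(u)\,du.
\]
Then $|J|=W_q(X)/(1-q)$. Let $M_t=\E[X\mid\F_t]$ be the forecast of $X$ at wave $t$.

\begin{lemma}[Width in terms of forecasts]\label{lem:forecast}
\[
\frac{\sum_{t=1}^T\omega_tW_q(M_t)}{W_q(X)}\ \le\ \rho\ \le\ \frac{\sum_{t=1}^TW_{q\omega_t}(M_t)}{W_q(X)}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:prelim}.
\end{proof}

The lower bound comes from a simple dropout mechanism. Each unit reconsiders its participation once, at a random wave drawn from $\omega$, and leaves if its forecast is then in the tail. What remains is to show that early forecasts must already have long tails.

\subsection{Linear Outcome Processes}

\begin{assumption}[Single-peaked impulse responses]\label{a:linear}
Among completers,
\[
Y_t-Y_0=\kappa_t+\sum_{\ell=1}^L\sum_{s\le t}\big(\psi^\ell_{t-s}-\psi^\ell_{-s}\big)e^\ell_s,\qquad t=1,\dots,T,
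\]
where $\psi_j^\ell=0$ for $j<0$, each series converges in $L^1$, and the following hold.
\begin{enumerate}
\item The vector $\kappa=(\kappa_1,\dots,\kappa_T)$ and all shocks $e_s^\ell$ are integrable and mutually independent. For each $\ell$, the shocks are identically distributed with mean zero.
\item Each $\psi^\ell$ is nonnegative, and $\psi_j^\ell\ge\min\{\psi_i^\ell,\psi_k^\ell\}$ whenever $0\le i\le j\le k$.
\item $\F_t$ is generated by $\kappa$ and the shocks dated $s\le t$.
\end{enumerate}
\end{assumption}

The path $\kappa$ collects time effects, unit-specific trends, and the unit's own treatment effects. The second condition says that the effect of a shock may build up and may fade, but does not revive after it has begun to fade. The shocks may be discrete, skewed, or of infinite variance. The assumption holds for completers if it holds in the whole group and the pair $(\kappa,B(d))$ is independent of the shocks. It places no restriction on counterfactual dropout.

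\begin{theorem}[Exact constant for linear processes]\label{thm:linear}
Fix $T\ge2$ and any timing $\omega$. Under Assumption~\ref{a:linear}, for every $q\in(0,1)$,
\[
\rho\ \ge\ c_{\mathrm L}(\omega)\equiv\omega_T+\min_{1\le k\le T-1}\ \sum_{t=1}^{T-1}\omega_t\,\frac{\max\{t,k\}}{T+k}.
\]
The infimum of $\rho$ over $q$ and all such processes equals $c_{\mathrm L}(\omega)$. It is approached by a random walk plus white noise, each with two-point shocks.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

The intuition relies on differencing. Split each post-treatment shock into a part that lasts for $T$ waves and a part that fades. The lasting part accumulates, so at least a fraction $t/T$ of its width is predictable at wave $t$. The fading part may be unpredictable until the last wave. However, it has a mirror image in the baseline outcome, which enters $X$ with the opposite sign and is known from the start. Early dropout can select on either source. The worst case makes the two sources add up in $X$, while early dropout can exploit only one of them at a time.

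\subsection{Reversible Markov Outcome Processes}

Survey answers are often coarse functions of a latent state, and a linear model may describe them poorly. The next assumption replaces linearity with reversibility.

\begin{assumption}[Reversible latent state]\label{a:markov}
Among completers,
\[
Y_t-Y_0=\kappa_t+f(V_t)-f(V_0),\qquad t=1,\dots,T,
\]
where $(V_u:u=0,\frac12,1,\dots,T)$ is a stationary reversible Markov chain on an arbitrary state space. The vector $\kappa$ is independent of the chain, and $\kappa$ and $f(V_0)$ are integrable. The history $\F_t$ is generated by $\kappa$ and $(V_u:u\le t)$.
\end{assumption}

The half-wave index ensures that every pair of waves has a midpoint. Any stationary reversible Markov process in continuous time qualifies. One example is an Ornstein--Uhlenbeck attitude reported on an ordinal scale with fixed thresholds.

\begin{theorem}[Exact constant for reversible processes]\label{thm:markov}
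Fix $T\ge2$ and a timing $\omega$ that is nondecreasing over the waves $t<T/2$. Under Assumption~\ref{a:markov}, for every $q\in(0,1)$,
\[
\rho\ \ge\ c_{\mathrm M}(\omega)\equiv\omega_T+\frac12\sum_{T/2\le t<T}\omega_t+\frac14\sum_{t<T/2}\omega_t.
\]
The infimum of $\rho$ over $q$ and all such processes equals $c_{\mathrm M}(\omega)$. It is approached by a finite chain with a five-point outcome.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:markov}.
\end{proof}

Seen from the midpoint of the panel, the baseline outcome and the final outcome look alike. Apart from $\kappa$, the change $X$ is therefore the difference of two copies of the midpoint forecast, and that forecast must carry half of the width. Combining the theorems with Proposition~\ref{prop:sets} gives the main conclusion.

\begin{corollary}[Limits on tightening the ATT-AR bounds]\label{cor:main}
Let Assumptions~\ref{a:pt}--\ref{a:nf} hold. In each trimmed group, suppose that counterfactual dropout is not front-loaded, meaning that $1-s_t^d\le(t/T)(1-s_T^d)$ for all $t$. Then
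\[
|I_1-I_0|\ \ge\ c_T\,|J_1-J_0|,
\]
with the following constants.
\begin{enumerate}
\item If each trimmed group satisfies Assumption~\ref{a:linear},
\[
c_T=\frac1{2T}+\min_{1\le k\le T-1}\frac{T^2+k^2}{2T(T+k)}\ >\ \sqrt2-1.
\]
\item If each trimmed group satisfies Assumption~\ref{a:markov},
\[
c_T=\frac{\lfloor3T/2\rfloor+3}{4T}\ >\ \frac38.
\]
\end{enumerate}
Both constants are best possible for every $T$. They converge to $\sqrt2-1$ and $3/8$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\subsection{The Role of the Assumptions}

Two questions remain about the scope of these results. First, is stationarity enough by itself? Second, the extremal examples use very small trimming shares, so could the constants be much larger at realistic shares? The answer to both is no.

\begin{proposition}[Two examples at a fixed trimming share]\label{prop:examples}
Fix $q\in(0,1)$, take even timing, and let $T$ vary.
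\begin{enumerate}
\item Over stationary Gaussian autoregressions, with $\F_t$ generated by the shocks up to wave $t$, the infimum of $\rho$ is $0$.
\item Over i.i.d.\ binary outcomes, represented as in either Assumption~\ref{a:linear} or Assumption~\ref{a:markov}, the infimum of $\rho$ is at most $1/2$.
\end{enumerate}
\end{proposition}

One may also suspect that the lower bounds arise only because dropout can depend on latent shocks. In the standard error components model, a constant fraction survives even if dropout can depend only on observed changes.

\begin{proposition}[Dropout based on observed changes]\label{prop:observed}
Suppose that, among completers,
\[
Y_t-Y_0=\lambda_t+\tau+\sum_{s=1}^t\eta_s+\varepsilon_t-\varepsilon_0,\qquad t=1,\dots,T.
\]
Here the $\lambda_t$ are constants, $(\eta_s)$ and $(\varepsilon_s)$ are each i.i.d., and all the random terms are integrable and mutually independent. Let $\F_t$ be generated by $Y_1-Y_0,\dots,Y_t-Y_0$. If $Q_t\le(t/T)q$ for all $t$, then $\rho\ge1/3$.
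\end{proposition}
\begin{proof}
See Appendix~\ref{app:role} for both propositions.
\end{proof}

\section{Empirical Application}

The constants depend only on the timing of dropout, so they can be computed without outcome data. I illustrate this with Table~\ref{tab:rates}, taking $T=3$ and $s_t^d=r_t^{1-d}$. The calculation ignores sampling error and takes the outcome models as given.

Without monotonicity, the timing is $(0.28,0.22,0.50)$ for the treated group and $(0.38,0.20,0.42)$ for the control group. Theorems~\ref{thm:linear} and \ref{thm:markov} give the same constants here, about $0.677$ and $0.617$. Under either outcome model, ruling out foresight leaves at least $61\%$ of the width of the two-period bounds.

With monotonicity, the rates require treatment to reduce response, so the two groups exchange roles in \eqref{eq:schedule}. The counterfactual response rate of the control group is $0.856$ at wave 4, which is still above its final observed rate of $0.789$. All trimming is then scheduled at the last wave, and $\omega_T=1$. By Lemma~\ref{lem:forecast}, ruling out foresight brings no gain at all, whatever the outcome process.

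\section{Concluding Remarks}

The two-period trimming bounds allow units to leave a panel because of events that have not yet happened. For the two classes studied here, this possibility accounts for only a bounded part of the width, unless counterfactual dropout is front-loaded. Removing it shortens the bounds by a factor of less than $1+\sqrt2$ in the linear class and less than $8/3$ in the Markov class, however many waves are collected.

Several questions remain open. At a fixed trimming share, I have shown only that the best constant over all $T$ lies between $\sqrt2-1$ (or $3/8$) and $1/2$. I do not claim that the constant $1/3$ in Proposition~\ref{prop:observed} is sharp. Finally, observed dropout that depends on the shocks can take the completers outside both classes. Proposition~\ref{prop:sets} and Lemma~\ref{lem:forecast} still apply in that case, but the constants need not.

\appendix
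\section{Proofs of Section~\ref{sec:standard}}\label{app:standard}

\begin{lemma}[Delaying exits]\label{lem:delay}
Let $1=w_0\ge\dots\ge w_T\ge0$ be adapted to $(\F_t)$, with $\E[w_t]\le1-Q_t$ for all $t$ and equality at $T$. Then there are admissible weights $(\tilde w_t)$ with $\tilde w_T=w_T$. In particular, lowering $Q_1,\dots,Q_{T-1}$ while keeping $Q_T$ fixed can only enlarge $I$.
\end{lemma}
\begin{proof}
Set $\tilde w_0=1$. Suppose that $\tilde w_{t-1}\ge w_{t-1}$ has mean $1-Q_{t-1}$. Since $\E[w_t]\le1-Q_t\le1-Q_{t-1}$, some convex combination $\tilde w_t$ of $w_t$ and $\tilde w_{t-1}$ has mean $1-Q_t$. It is $\F_t$-measurable and satisfies $w_t\le\tilde w_t\le\tilde w_{t-1}$. At $t=T$, take $\tilde w_T=w_T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sets}]
I first impose Assumption~\ref{a:nf}.

\emph{Validity.} The weights $w_t=\Pr_d(B>t\mid\F_T)$ are adapted and nonincreasing, and $\E_d[X\mid B=\infty]=\E_d[w_TX]/\E_d[w_T]$. By \eqref{eq:did}, it suffices to show that this ratio lies in $I_d$.

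In case (a), every control completer is an always-respondent. For the treated group, $\E_1[w_t]\le\min\{1,s_t^1/r_T^1\}=1-Q_t^1$, with equality at $T$ by monotonicity. Lemma~\ref{lem:delay} applies.

In case (b), let $P_t=\Pr_d(B\le t)$. Then $P_t-P_{t-1}\le(s_{t-1}^d-s_t^d)/r_T^d=Q_t^d-Q_{t-1}^d$. Hence $P_t\le Q_t^d<1$ and
\[
\frac{P_t-P_{t-1}}{1-P_{t-1}}\le\frac{Q_t^d-Q_{t-1}^d}{1-Q_{t-1}^d}.
\]
It follows that $\gamma_t=(1-Q_t^d)/(1-P_t)$ is nonincreasing, with $\gamma_0=1$. The weights $\gamma_tw_t$ are admissible and give the same ratio.

\emph{Sharpness.} Take admissible weights in each group, yielding $x_d\in I_d$. Keep the observed data and the histories unchanged. Give each completer an independent uniform variable $\xi$, and let $B$ be the first $t$ with $\xi>w_t$, or $\infty$ if there is none. Then Assumption~\ref{a:nf} holds, $\Pr_d(B\le t)=Q_t^d$, and $\E_d[X\mid B=\infty]=x_d$.

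Next assign counterfactual exits to the other units. In case (b), give them $B(1-d)=\infty$, so that $\Pr(B(1-d)\le t\mid D=d)=r_T^dQ_t^d=1-s_t^d$. In case (a), set $B(1)=B(0)$ in the control group. The treated non-completers must supply the cumulative mass
\[
1-s_t^1-r_T^1Q_t^1=1-\max\{s_t^1,r_T^1\}.
\]
This is nondecreasing in $t$, and at $T$ it equals their total mass $1-r_T^1$. Because monotonicity implies $s_t^1\le r_t^1$, it is at least $1-r_t^1$, the cumulative mass of their observed exits. A quantile coupling therefore gives $B(0)\le B(1)$ with the required rates.

Finally, fill in missing outcomes arbitrarily and set $Y_t(1)-Y_t(0)=x_1-x_0$ for all units and all $t\ge1$. Assumption~\ref{a:pt} holds, and ATT-AR equals $x_1-x_0$.

\emph{Without Assumption~\ref{a:nf}.} Replace every $\F_t$ by $\F_T$, which makes the assumption vacuous. A weight $w$ in the definition of $J_d$ may be replaced by $\E_d[w\mid\F_T]$. Lemma~\ref{lem:delay} with $w_1=\dots=w_T=w$ then shows that $I_d=J_d$.
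\end{proof}

\section{Proofs of Section~\ref{sec:main}}

\subsection{Preliminaries and Proof of Lemma~\ref{lem:forecast}}\label{app:prelim}

Write $W=W_q$. The usual trimming argument gives
\begin{equation}\label{eq:dual}
W(Z)=\max\big\{\E[Z(a-a')]: 0\le a,a'\le1,\ \E[a]=\E[a']=q\big\}.
\end{equation}
The maximum is attained by the indicators of the upper and lower $q$-tails of $Z$, with fractional values at an atom if needed. I call these the \emph{tail weights}. Their difference is a nondecreasing function of $Z$ with mean zero. Three properties follow.
\begin{enumerate}
\item[(W1)] $W(Z)$ depends only on the distribution of $Z$. It is subadditive, and $W(bZ+c)=|b|W(Z)$ for constants $b$ and $c$.
\item[(W2)] $W(\E[Z\mid\mathcal G])\le W(Z)$ for every $\sigma$-field $\mathcal G$. In particular, $W(M_t)$ is nondecreasing in $t$.
\item[(W3)] If $Z_1,\dots,Z_m$ are independent and $\theta_i\in[0,1]$, then $W(\sum_i\theta_iZ_i)\le W(\sum_iZ_i)$.
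\end{enumerate}
Property (W1) follows from the definition and \eqref{eq:dual}. For (W2), insert the tail weights of $\E[Z\mid\mathcal G]$ into \eqref{eq:dual}. Property (W3) is a form of the contraction principle \citep[see][]{lt}. To prove it, note that deleting an independent summand cannot increase $W$, by (W1) and (W2). Convexity extends this to shrinking one summand, and we shrink them one at a time.

\begin{proof}[Proof of Lemma~\ref{lem:forecast}]
Let $a_t$ be the upper tail weight of $M_t$. The weights $w_t=1-\sum_{s\le t}\omega_sa_s$ are admissible, and
\[
\E[w_TX]=\E[X]-\sum_t\omega_t\E[a_tM_t].
\]
Repeating this with the lower tail weights and subtracting gives $(1-q)|I|\ge\sum_t\omega_tW(M_t)$.

For any admissible weights, $b_t=w_{t-1}-w_t$ is $\F_t$-measurable, lies in $[0,1]$, and has mean $q\omega_t$. Also $\E[w_TX]=\E[X]-\sum_t\E[b_tM_t]$. By \eqref{eq:dual} at level $q\omega_t$, two such values differ by at most $\sum_tW_{q\omega_t}(M_t)$.
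\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

\paragraph{Part 1: Splitting the impulse responses.}
The forecasts are
\[
M_t=M_0+\sum_\ell\sum_{s=1}^t\psi^\ell_{T-s}e_s^\ell,
\qquad
M_0=\kappa_T-\sum_\ell\sum_{j\ge0}\big(\psi_j^\ell-\psi_{T+j}^\ell\big)e_{-j}^\ell.
\]
For $0\le j<T$, let $m_j^\ell=\min\{\psi_j^\ell,\psi_T^\ell\}$ and $g_j^\ell=\psi_j^\ell-m_j^\ell$. Both are nonnegative. Single-peakedness implies
\begin{equation}\label{eq:shape}
m_0^\ell\le\dots\le m_{T-1}^\ell,
\qquad\text{and}\qquad
g_j^\ell\le\psi_j^\ell-\psi_{T+j}^\ell\ \text{ whenever }g_j^\ell>0.
\end{equation}
For the first claim, if $i\le j<T$, then $\psi_j^\ell\ge\min\{\psi_i^\ell,\psi_T^\ell\}=m_i^\ell$, so $m_j^\ell\ge m_i^\ell$. For the second, suppose that $\psi_j^\ell>\psi_T^\ell$. Since $\psi_T^\ell\ge\min\{\psi_j^\ell,\psi_{T+j}^\ell\}$, we must have $\psi_{T+j}^\ell\le\psi_T^\ell$.

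Now write $X=G+H$, where
\[
G=\sum_\ell\sum_{j=0}^{T-1}g_j^\ell e_{T-j}^\ell,
\qquad
H=M_0+\sum_\ell\sum_{s=1}^Tm_{T-s}^\ell e_s^\ell.
\]

\paragraph{Part 2: The fading part.}
The variable $-G$ has the same distribution as $-\sum_\ell\sum_{j<T}g_j^\ell e_{-j}^\ell$. By \eqref{eq:shape}, the latter is obtained from $M_0$ by shrinking finitely many independent summands and deleting the independent remainder. Properties (W1)--(W3) give
\begin{equation}\label{eq:fade}
W(G)\le W(M_0)\le W(M_t).
\end{equation}

\paragraph{Part 3: The lasting part.}
Fix $t\ge1$. For $A=\{s_1<\dots<s_t\}\subseteq\{1,\dots,T\}$, let
\[
H_A=\frac tTM_0+\sum_\ell\sum_{i=1}^tm_{T-s_i}^\ell e_{s_i}^\ell.
\]
Replacing each $e_{s_i}^\ell$ by $e_i^\ell$ leaves the distribution of $H_A$ unchanged. Since $s_i\ge i$, \eqref{eq:shape} gives $0\le m_{T-s_i}^\ell\le m_{T-i}^\ell\le\psi_{T-i}^\ell$. Hence $W(H_A)\le W(M_t)$ by (W3). The average of $H_A$ over all sets $A$ of size $t$ is $(t/T)H$, so (W1) gives
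\begin{equation}\label{eq:last}
\frac tTW(H)\le W(M_t).
\end{equation}

\paragraph{Part 4: The constant.}
Let $\beta=W(G)/\{W(G)+W(H)\}$. Since $W(X)\le W(G)+W(H)$ and $M_T=X$, Lemma~\ref{lem:forecast}, \eqref{eq:fade}, and \eqref{eq:last} yield
\[
\rho\ge\omega_T+\sum_{t<T}\omega_t\max\Big\{\beta,\ (1-\beta)\frac tT\Big\}.
\]
The right side is piecewise linear in $\beta$, with possible kinks at $\beta=k/(T+k)$ for $k=1,\dots,T-1$. It is nonincreasing before the first of these points and nondecreasing after the last. Its minimum is therefore attained at one of them, and equals $c_{\mathrm L}(\omega)$.

\paragraph{Part 5: The extremal example.}
Let $k$ attain the minimum. Take mutually independent variables $\eta_s\sim\text{Bernoulli}(p)$ and $\zeta_s\sim\text{Bernoulli}(p^T)$. Put $S_t=\eta_1+\dots+\eta_t$ and
\[
Y_t-Y_0=S_t+k\zeta_0-k\zeta_t,\qquad q=p^{T+1/2}.
\]
After centering the shocks, this is a random walk plus white noise and satisfies Assumption~\ref{a:linear}. Let $p\to0$. The event $E=\{\zeta_0=1,\ S_T\ge1\}$ has probability at most $Tp^{T+1}=o(q)$, whereas $q=o(p^T)$.

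For $t<T$, the forecast $M_t$ equals $S_t+k\zeta_0$ plus a constant. The variable $S_t+k\zeta_0$ takes its minimum $0$ with probability tending to one. It is at least $\max\{t,k\}$ with probability at least $p^T$. It exceeds that value only on $E$, and it never exceeds $2T$. Therefore, for each fixed $b\in(0,1]$,
\[
W_{bq}(M_t)/(bq)\to\max\{t,k\}.
\]
Similarly, $X$ takes its minimum $-k$ with probability at least $(1-o(1))p^T$. It is at least $T$ with probability at least $(1-o(1))p^T$. It exceeds $T$ only on $E$, and it never exceeds $2T$. Hence $W_{bq}(X)/(bq)\to T+k$. The upper bound in Lemma~\ref{lem:forecast} thus converges to $c_{\mathrm L}(\omega)$. \qed

\subsection{Proof of Theorem~\ref{thm:markov}}\label{app:markov}

\paragraph{Part 1: Reflection.}
This step uses time reversal in the spirit of the forward--backward decomposition of \citet{lz}. For integers $1\le s\le T$, define
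\[
\Phi(s)=W\big(\kappa_T+f(V_s)-f(V_0)\big),
\]
so that $\Phi(T)=W(X)$. Let $u=s/2$ and $g(V_u)=\E[f(V_T)\mid V_u]$. Extend the definitions of $\F_u$ and $M_u$ to half-waves. By the Markov property,
\[
M_u=\kappa_T+g(V_u)-f(V_0).
\]
Let $\kappa'$ be a copy of $\kappa_T$ that is independent of everything else, and put $M_u'=\kappa'+g(V_u)-f(V_s)$. By stationarity and reversibility, $(V_u,V_s)$ has the distribution of $(V_u,V_0)$. So $M_u'$ has the distribution of $M_u$. Moreover,
\[
M_u-M_u'=\kappa_T-\kappa'+f(V_s)-f(V_0).
\]
Properties (W1)--(W3) now give
\begin{equation}\label{eq:reflect}
\Phi(s)\le W(M_u-M_u')\le2W(M_u)\le2W(M_t)\qquad\text{whenever }s\le2t.
\end{equation}

\paragraph{Part 2: The constant.}
Taking $s=T$ in \eqref{eq:reflect} gives $W(M_t)\ge W(X)/2$ for $t\ge T/2$.

The remaining waves are $t=1,\dots,n$, where $n=\lceil T/2\rceil-1$. For such a wave, let $t'=n+1-t$, so that $1\le T-2t\le2t'$. Write
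\[
X=\{\kappa_T+f(V_{2t})-f(V_0)\}+\{f(V_T)-f(V_{2t})\}.
\]
By stationarity and (W3), the second term has $W$ at most $\Phi(T-2t)$. Hence
\[
W(X)\le\Phi(2t)+\Phi(T-2t)\le2W(M_t)+2W(M_{t'}).
\]
Summing over $t$ gives $\sum_{t\le n}W(M_t)\ge nW(X)/4$. Both $\omega_t$ and $W(M_t)$ are nondecreasing on these waves, so Chebyshev's sum inequality yields
\[
\sum_{t\le n}\omega_tW(M_t)\ge\frac{W(X)}4\sum_{t\le n}\omega_t.
\]
Lemma~\ref{lem:forecast} then gives $\rho\ge c_{\mathrm M}(\omega)$.

\paragraph{Part 3: The extremal example.}
The state space is a comb-shaped graph. Its spine is the path with vertices $(i,0)$ for $-T\le i\le T$. For each $|i|<T$, attach a tooth $(i,0),(i,1),\dots,(i,T)$, with a loop at its tip $(i,T)$. Give each spine edge weight $1$, the edge from $(i,j-1)$ to $(i,j)$ weight $h^j$, and each loop weight $h^{T+1}$.

At each half-wave, the chain follows an edge with probability proportional to its weight. This chain is reversible. Start it from its stationary distribution, which is positive at every vertex. Let $\kappa=0$ and
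\[
f(\pm T,0)=\pm2,\qquad f(i,T)=\operatorname{sign}(i),\qquad f=0\text{ elsewhere}.
\]
The two ends of the spine are $2T$ steps apart. Thus $X$ takes each of its extreme values $\pm4$ with positive probability.

As $h\to\infty$, the transition matrix converges to a deterministic map $\sigma$. This map sends each end of the spine to its neighbor, fixes the tips, and moves every other vertex one step toward the tip of its tooth. If $V_0=x$ and $V_t=y$, then $y$ is within distance $2t$ of $x$, and
\[
M_t=f(z)-f(x)+o(1),\qquad z=\sigma^{2T-2t}(y).
\]
The error is uniform because the graph is finite. There are two cases.

\emph{Case $t<T/2$.} At least $T+1$ steps remain, so $z$ is a tip and $f(z)$ is the sign of the first coordinate of $y$. Also, $y$ is within distance $T-1$ of $x$.
\begin{itemize}
\item If $f(x)=0$, then $|f(z)-f(x)|\le1$.
\item If $f(x)=\pm1$, then $y$ lies in the same tooth as $x$, so $z=x$.
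\item If $f(x)=\pm2$, then the first coordinate of $y$ has the sign of $f(x)$, so $|f(z)-f(x)|=1$.
\end{itemize}
Therefore $|M_t|\le1+o(1)$.

\emph{Case $T/2\le t<T$.} The map $\sigma$ never leads to an end of the spine, so $|f(z)|\le1$. Thus $|f(z)-f(x)|>2$ would require $x$ to be an end and $z$ to be a tip of the opposite sign. Such vertices are at least $2T+1$ steps apart, whereas $z$ is within distance $2T$ of $x$. Therefore $|M_t|\le2+o(1)$.

For each $h$, choose $q\le\min\{\Pr(X=4),\Pr(X=-4)\}$, so that $W_q(X)=8q$. For any bounded $Z$, the quantity $W_{q\omega_t}(Z)$ is at most $q\omega_t$ times the range of $Z$. The ranges of $M_t$ are at most $2+o(1)$ and $4+o(1)$ in the two cases, and the range of $M_T$ is $8$. The upper bound in Lemma~\ref{lem:forecast} is thus at most $c_{\mathrm M}(\omega)+o(1)$. \qed

\subsection{Proof of Corollary~\ref{cor:main}}\label{app:cor}

In both cases of \eqref{eq:schedule}, $Q_t^d$ is a nondecreasing convex function of $1-s_t^d$ that vanishes at zero. Hence $Q_t^d\le(t/T)Q_T^d$. By Lemma~\ref{lem:delay}, it suffices to consider even timing.

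For Theorem~\ref{thm:linear}, substitute $\sum_{t<T}\max\{t,k\}=\{T(T-1)+k(k-1)\}/2$ to obtain the first constant. With $x=k/T$, the term being minimized is $(1+x^2)/\{2(1+x)\}$. Its minimum over $[0,1]$ is $\sqrt2-1$, attained at $x=\sqrt2-1$. This gives both the strict inequality and the limit. For Theorem~\ref{thm:markov}, there are $\lceil T/2\rceil-1$ waves with $t<T/2$, which gives the second constant. Adding the inequalities for the two groups proves the bound.

For optimality, take case (a) with no observed dropout in the treated group and $s_t^1=r_t^0=1-qt/T$. Only the treated group is trimmed, and its timing is even. The extremal examples of the two theorems then apply. \qed

\subsection{Proofs of Propositions~\ref{prop:examples} and \ref{prop:observed}}\label{app:role}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
For the first claim, take the stationary process $Y_t=\gamma Y_{t-T}+e_t$, with standard normal shocks and $0<\gamma<1$. Then $X=e_T-(1-\gamma)Y_0$. For $t<T$, the forecast $M_t=-(1-\gamma)Y_0$ has variance $(1-\gamma)/(1+\gamma)$. As $\gamma\to1$, the upper bound in Lemma~\ref{lem:forecast} tends to $W_{q/T}(e_T)/W_q(e_T)$. This tends to zero as $T\to\infty$.

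For the second claim, let the $Y_t$ be i.i.d.\ Bernoulli$(p)$ with $p<\min\{q,1-q\}$. Represent them as white noise or by i.i.d.\ states. Then $W_q(X)=2p(1-p)$ and $M_{T-1}=p-Y_0$. For admissible weights,
\[
\E[(1-w_T)X]=pQ_{T-1}-\E[(1-w_{T-1})Y_0]+\E[(w_{T-1}-w_T)X].
\]
The first expectation on the right lies in $[0,p]$, and the second lies in $[-q/T,q/T]$. Hence $\rho\le(p+2q/T)/\{2p(1-p)\}$. Let $T\to\infty$ and then $p\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:observed}]
By Lemma~\ref{lem:delay}, assume even timing. By (W1), set $\lambda_t=0$. Let $S_t=\sum_{s\le t}\eta_s$, $X_t=Y_t-Y_0$, and
\[
\Phi_t=W(\tau+S_t+\varepsilon_T-\varepsilon_0),\qquad t=0,\dots,T.
\]
Then $\Phi_t=W(X_t)$ for $t\ge1$, and $\Phi_t$ is nondecreasing by (W3). I prove two lower bounds on $W(M_t)$.

\emph{First, $W(M_t)\ge\Phi_t/2$.} This is immediate for $t=T$. For $t<T$, let $N$ be a copy of $\tau+S_t$ that is independent of everything else. The variables $Z=\tau+S_t-\varepsilon_0$ and $Z'=N-\varepsilon_t$ are i.i.d., and $Z-Z'=X_t-N$. Let $a$ be the difference of the tail weights of $Z-Z'$. By symmetry, $a$ is an odd function of $Z-Z'$, so $\E[Za]=W(Z-Z')/2$. The weight $a$ has mean zero, is independent of $X-Z$, and depends only on $X_t$ and $N$. Using \eqref{eq:dual} and then (W3),
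\[
W(M_t)\ge\E[M_ta]=\E[Xa]=\E[Za]=\tfrac12W(X_t-N)\ge\tfrac12\Phi_t.
\]

\emph{Second, $W(M_t)\ge t(\Phi_t-\Phi_{t-1})$.} Now let $a$ be the difference of the tail weights of $X_t$. By \eqref{eq:dual},
\[
\Phi_{t-1}\ge\E[(X_t-\eta_t)a]=\Phi_t-\E[\eta_ta].
\]
Symmetry in $\eta_1,\dots,\eta_t$ gives $\E[S_ta]\ge t(\Phi_t-\Phi_{t-1})$. Since $a$ is a nondecreasing function of $X_t$, it has nonnegative covariance with each independent summand of $X_t$. It is independent of all later shocks. Thus $W(M_t)\ge\E[Xa]\ge\E[S_ta]$.

Combine the two bounds with weights $2/3$ and $1/3$, and use $\Phi_t\ge\Phi_{t-1}$:
\[
3W(M_t)\ge\Phi_t+t(\Phi_t-\Phi_{t-1})\ge t\Phi_t-(t-1)\Phi_{t-1}.
\]
The right side sums over $t$ to $T\Phi_T=TW(X)$. Lemma~\ref{lem:forecast} gives $\rho\ge1/3$.
\end{proof}

\end{document}
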